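\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{{\bf 1}}
\newcommand{\cP}{{\cal P}}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}

\title{A deterministic strongly polynomial algorithm for weighted linear matroid intersection in almost cubic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study weighted matroid intersection for two matroids represented by $n\times m$ matrices, $n\le m$, with arbitrary real weights. Furue and Hirai solved this problem in $O(mn^3\log n)$ time. The best deterministic strongly polynomial bound so far is that of Frank's algorithm with fast matrix multiplication, currently $O(mn^{9/4+\varepsilon})$. We give a deterministic strongly polynomial algorithm that runs in $O(m^2n^{1+\varepsilon})$ time with the current matrix multiplication exponents. This lowers the exponent in the size of the ground set from $13/4$ to $3$. Combined with Frank's algorithm, it gives $O(mn^{2.208})$ time for all $m$ and $n$. The algorithm rounds the weights to vectors of small support, and uses long augmenting paths to split the instance.
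\end{abstract}

\section{Introduction}

Let $A,B$ be $n\times m$ matrices over a field, with $n\le m$, and let $c\in\mathbb R^m$. The weighted linear matroid intersection problem asks for a set of column indices that is linearly independent in both matrices and has maximum weight. Furue and Hirai~\cite{FH} treated it as the computation of the degree of a determinant. They obtained a deterministic algorithm whose running time, $O(mn^3\log n)$, does not depend on the weights, and they identified it with a variant of Frank's weight splitting algorithm~\cite{Frank}.

Frank's algorithm makes at most $n$ augmentations. Each needs a search of a graph with $O(mn)$ arcs and a Gaussian elimination. The eliminations dominate, and the total is $O(mn^{\omega+\varepsilon})$, where $\omega$ is the exponent of matrix multiplication. Without weights, Cunningham~\cite{Cun} showed that the augmenting paths have total length $O(n\log n)$, which makes the eliminations about as cheap as the searches. With weights, the paths can be much longer. Furue and Hirai observed that their algorithm skips some eliminations, and left open an analysis in the style of Cunningham's.

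We show how to avoid most of the elimination cost for arbitrary weights. Let $\omega(x)$ be the exponent of multiplying an $n\times n^x$ matrix by an $n^x\times n$ matrix, so that $\omega=\omega(1)$, and put
\begin{equation}\label{eq:gamma}
\gamma:=\max\{\omega(1/3)-2,\ \omega-7/3\}.
\end{equation}
Our results are the following.
\begin{itemize}
\item The problem has a deterministic strongly polynomial algorithm with running time $O(m^2n^{1+\gamma+\varepsilon})$ for every fixed $\varepsilon>0$ (Theorem~\ref{thm:main}). The recent bounds of \cite{OpenAI,Uzn,ABZ} give $\gamma=0$.
\item With these bounds, the problem can be solved deterministically in $O(mn^{2.208})$ time for all $m\ge n$ (Corollary~\ref{cor:all}).
\end{itemize}
The improvement for square shapes does not depend on those recent preprints. The table lists the exponents for $m=\Theta(n)$, where the algorithm of \cite{FH} has exponent $4$.
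\begin{center}
\begin{tabular}{lcc}
matrix multiplication & Frank's algorithm & Theorem~\ref{thm:main}\\ \hline
schoolbook & $4$ & $11/3$\\
Alman et al.~\cite{Alman} & $3.372$ & $3.039$\\
2026 bounds \cite{OpenAI,Uzn,ABZ} & $13/4$ & $3$
\end{tabular}
\end{center}
The new algorithm is the faster one only when $m$ is not much larger than $n$, and we do not reach $O(mn^{2+\varepsilon})$ for all shapes. It also returns a single optimum, whereas \cite{FH,Frank} return one for each cardinality.

The algorithm has three ingredients. First, it replaces $c$ by a sequence of small integer weight vectors whose supports have total size $\tO(m)$. Second, it solves each integer problem by scaling, and updates only a band of each matrix between augmentations. Third, when the augmenting paths become too long, it finds a small separator in the residual graph. It then removes the separator, solves the pieces, and puts the separator back by Frank's method. Only $\tO(m/n^{1/3})$ elements are ever removed, so this expensive step is rare.

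\paragraph{Related work.}
For integer weights of absolute value at most $c_{\max}$, Gabow and Xu~\cite{GX} gave a deterministic scaling algorithm. Hamada~\cite{Hamada} recently improved its running time to $\tO(mn^{5/3+\varepsilon}\log c_{\max})$. The preprocessing of Frank and Tardos~\cite{FT} makes such algorithms strongly polynomial, but replaces $\log c_{\max}$ by $O(m^3)$. The randomized algorithms of Harvey~\cite{Harvey} and of Huang, Kakimura and Kamiyama~\cite{HKK} depend polynomially on $c_{\max}$. See Terao~\cite{Terao} for approximation, and Ene and Nguyen~\cite{EN} for the oracle model. We know of no earlier deterministic strongly polynomial algorithm that is faster than Frank's with fast matrix multiplication.

Several of our tools are borrowed. Rounding the weights and fixing a face goes back to Tardos~\cite{Tardos}; Fujishige, R\"ock and Zimmermann~\cite{FRZ} did this for submodular flows, normalizing the costs along a tree. We choose the tree by the method of R\"acke~\cite{Racke} and Andersen and Feige~\cite{AF}, which derives low congestion from low stretch. Our count of the scaling phases is Gabow's~\cite{Gabow}; Hirai and Ikeda~\cite{HI} applied cost scaling to degrees of determinants. The band updates are a recursive version of those in \cite{GX,Hamada}. Removing a thin breadth-first layer and charging it to the smaller side is a technique from decremental graph algorithms; see Chechik et al.~\cite{CHILP}.

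\paragraph{Organization.}
Section~\ref{sec:pre} collects facts on pivoting, weight splitting and spanning forests. Section~\ref{sec:alg} develops the three ingredients, assembles and analyzes the algorithm, and combines it with Frank's.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $p(X):=\sum_{e\in X}p(e)$, and $\one_X$ for the characteristic vector of $X$. Logarithms are binary, and $\tO$ hides powers of $\log m$. We count field operations and arithmetic operations and comparisons on weights at unit cost. All matroids below have at most $m$ elements and rank at most $n$, where $2\le n\le m$.

The function $\omega(x)$ is nondecreasing and convex~\cite{LR}. Alman et al.~\cite{Alman} proved $\omega<2.3714$ and $\omega(0.34)<2.001$, so $\gamma<0.039$. The preprints \cite{OpenAI,Uzn,ABZ} establish, over every field,
\begin{equation}\label{eq:mm}
\omega(x)=2\quad(x\le 1/2),\qquad \omega(x)\le 1+x+\frac1{4x}\quad(x\ge 1/2),
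\end{equation}
so that $\gamma=0$. Fix $\varepsilon>0$ and define
\[
T:=\lceil n^{1/3}\rceil,\qquad \Lambda:=n^{\gamma+\varepsilon},\qquad
\mu(\rho):=\Lambda mn\bigl(1+\sqrt{\rho/T}\bigr).
\]
Note that $\mu(n)=O(\Lambda mnT)$.

\subsection{Tableaux and weight splitting}
Let $X$ be a base of a linear matroid $M$ on $E$. We identify elements with their vectors. The {\em tableau} at $X$ is the $X\times(E\setminus X)$ matrix $C$ with $y=\sum_{x\in X}C_{xy}x$. Thus $X-x+y$ is a base if and only if $C_{xy}\ne0$. Passing to the tableau at another base is called {\em pivoting}.

\begin{Lem}\label{lem:pivot}
Consider several tableaux with $O(n)$ rows and $O(m)$ columns in total. In $O(\mu(\rho))$ total time we can pivot each of them to a base with at most $\rho$ new elements. In the same time we can find, in each of them, a maximal nonsingular submatrix of a given submatrix with at most $\min\{\rho,n\}$ columns.
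\end{Lem}
\begin{proof}
We may assume $1\le\rho\le n$. A pivot inverts a submatrix of order at most $\rho$, multiplies the rows and columns through it by the inverse, and performs one further product of inner dimension at most $\rho$. By fast Gaussian elimination~\cite{IMH}, all the work except these last products costs $O(\rho^{\omega-1+\varepsilon})$ per row and column. This is within the bound, because
\[
m\rho^{\omega-1+\varepsilon}\le mn^{\omega-1+\varepsilon}\sqrt{\rho/n}=O(\mu(\rho)).
\]
The last products are blocks of a single product of an $O(n)\times\rho$ matrix and a $\rho\times O(m)$ matrix. For $\rho=n^x$ it costs $O((m/n)n^{\omega(x)+\varepsilon})$; rounding $x$ up to a multiple of $\varepsilon/2$ makes the constant uniform. By (\ref{eq:gamma}) and convexity, $\omega(x)\le2+\gamma+\max\{0,x-1/3\}/2$ for $x\le1$.
\end{proof}

An arbitrary pivot of a single tableau costs $O(n^{\omega-1+\varepsilon})=O(\Lambda nT)$ per element.

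For $p\in\mathbb R^E$, a base of maximum $p$-weight is called {\em $p$-maximum}. We use three standard facts; see, e.g., \cite{Sch}.
\begin{description}
\item[(F1)] A base is $p$-maximum if and only if $p(x)\ge p(y)$ whenever $C_{xy}\ne0$.
\item[(F2)] The $p$-maximum bases are the bases of a linear matroid $M^p$, the direct sum over $\theta$ of the minors $(M|\{p\ge\theta\})/\{p>\theta\}$. Its tableau at any of its bases is that of $M$ with the entries having $p(x)\ne p(y)$ replaced by zero.
\item[(F3)] If $p$ changes on one element, at most one exchange restores a $p$-maximum base. The exchange and the pivot take $O(mn)$ time.
\end{description}
The matroids $M^p$ play the role of the matrices $A^0,B^0$ in \cite{FH}.

Let $M_1,M_2$ be linear matroids of equal rank on $E$, with bases $X_1,X_2$. The index $a$ always ranges over $\{1,2\}$. The {\em residual graph} has node set $E$. It has an arc $x\to y$ for each nonzero entry $(x,y)$ of the first tableau, and an arc $y\to x$ for each nonzero entry $(x,y)$ of the second. The elements of $X_1\setminus X_2$ are {\em sources}, those of $X_2\setminus X_1$ are {\em sinks}, and $|X_1\setminus X_2|$ is the {\em deficiency}.

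An {\em augmenting path} goes from a source to a sink, contains no other source or sink, and has no shortcut. In each tableau, its arcs form the diagonal of a nonsingular triangular submatrix. Performing the corresponding exchanges therefore gives two bases, and the deficiency drops by one.

\begin{Lem}\label{lem:cut}
Let $E$ be partitioned into $S,V,S'$, with no sink in $S$, no source in $S'$, and no arc from $S$ to $S'$. Then any bases $X_1',X_2'$ satisfy $|X_1'\cap X_2'|\le|X_1\cap X_2|+3|V|$.
\end{Lem}
\begin{proof}
The set $S'$ is spanned in $M_1$ by $X_1\cap(S'\cup V)$, and $S$ is spanned in $M_2$ by $X_2\cap(S\cup V)$. Hence $|X_1'\cap X_2'|\le|X_1\cap S'|+|X_2\cap S|+3|V|$. The sets $X_1\cap S'$ and $X_2\cap S$ are disjoint subsets of $X_1\cap X_2$.
\end{proof}

A {\em splitting} of $c$ is a pair $(p_1,p_2)$ with $p_1+p_2=c$. It gives the {\em length} $p_a(x)-p_a(y)$ to the arc of the entry $(x,y)$ of the $a$-th tableau. It is {\em feasible} if all lengths are nonnegative, that is, if each $X_a$ is $p_a$-maximum. In that case the arcs of length zero form the {\em tight graph}, which is the residual graph for $M_1^{p_1},M_2^{p_2}$. {\em Shifting by} $d\in\mathbb R^E$ replaces the splitting by $(p_1+d,p_2-d)$. It adds $d(u)-d(v)$ to the length of each arc $u\to v$.

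A {\em solution} for $c$ is a common base $X=X_1=X_2$ together with a feasible splitting of $c$. Such an $X$ has maximum weight among the common bases. The next lemma is Frank's method, stated for a pair of bases.

\begin{Lem}\label{lem:frank}
Suppose that a common base exists. From two bases of deficiency $\kappa$ and a feasible splitting, a solution is obtained in $\kappa$ rounds. Each round takes $\tO(mn)$ time plus one pivot of each tableau.
\end{Lem}
\begin{proof}
If $\kappa>0$, some sink is reachable from the sources, by Lemma~\ref{lem:cut} with $V=\emptyset$. Compute the distances from the sources by Dijkstra's algorithm, truncate them at the distance of the nearest sink, and shift by the result. The splitting stays feasible, and the tight graph now has a path from a source to a sink. One with the fewest arcs is augmenting for $M_1^{p_1},M_2^{p_2}$. Augmenting along it preserves feasibility.
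\end{proof}

\subsection{Spanning forests of low congestion}
A spanning forest consists of a spanning tree of each component. Elkin, Emek, Spielman and Teng~\cite{EEST} proved the following. Given a multigraph with $N$ edges and positive lengths $y$, one can deterministically find, in $O(N\log^2N)$ time, a spanning forest $F$ with $\sum_e\dist_F(e)/y(e)=O(N\log^3N)$. Here $\dist_F(e)$ is the length of the path in $F$ between the ends of $e$.

\begin{Lem}\label{lem:forest}
There is $\alpha=O(\log^3m)$ with the following property. Given a multigraph with at most $m$ edges and an integer $b\ge1$, we can compute $b$ spanning forests in $\tO(bm)$ time such that, for every edge set $K$ with $\alpha|K|<b$, one of the forests has fewer than $b$ fundamental cycles meeting $K$.
\end{Lem}
\begin{proof}
Let $E$ be the edge set, and let $L_F(f)$ be the number of fundamental cycles of $F$ that contain $f$. Given lengths $y$, replace each edge $e$ by $\lceil|E|y(e)/y(E)\rceil$ parallel copies, at most $2|E|$ in all, and apply the cited theorem. The resulting forest satisfies
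\begin{equation}\label{eq:load}
\sum_fy(f)L_F(f)=\sum_{e\notin F}\bigl(y(e)+\dist_F(e)\bigr)=O(\log^3m)\,y(E).
\end{equation}
Start with $u=0$ and repeat the following $b$ times: compute such a forest for $y=2^{\lfloor u\rfloor}$, and add $\min\{L_F(f)/b,1\}$ to each $u(f)$. Since $2^x\le1+x$ on $[0,1]$, (\ref{eq:load}) shows that one repetition multiplies $\sum_f2^{u(f)}$ by at most $1+O(\log^3m)/b$. Thus $u(f)\le\alpha$ at the end, for some $\alpha=O(\log^3m)$.

If $\alpha|K|<b$, then $u(K)<b$. Hence one of the $b$ forests has $\sum_{f\in K}\min\{L_F(f)/b,1\}<1$, and so $\sum_{f\in K}L_F(f)<b$.
\end{proof}

\section{Algorithm}\label{sec:alg}

Section~\ref{sec:round} reduces real weights to integer weights of small support. Sections~\ref{sec:band} and \ref{sec:scale} treat such weights. The whole algorithm is stated in Section~\ref{sec:desc} and analyzed in Section~\ref{sec:ana}.

\subsection{Formulation and rounding of the weights}\label{sec:round}
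An {\em instance} $I$ consists of linear matroids $M_1,M_2$ on a set $E$ and partitions $\cP_1,\cP_2$ of $E$, such that $M_a$ is the direct sum of its restrictions to the parts of $\cP_a$. It is given by the two tableaux at a common base. The task is to find a solution for the restriction of $c$ to $E$.

The original problem reduces to this one. Take a copy $[m]'$ of the index set $[m]$, and two sets $Q_A,Q_B$ of $n$ unit vectors each. Let $M_1$ be the direct sum of $A$ with unit vectors on $[m]\cup Q_A$ and $B$ with unit vectors on $[m]'\cup Q_B$. Let $M_2$ be the direct sum of $B$ with unit vectors on $[m]\cup Q_B$ and $A$ with unit vectors on $[m]'\cup Q_A$. Give the new elements weight zero, and let $\cP_1=\cP_2=\{E\}$. Then $Q_A\cup Q_B$ is a common base. Every common base meets $[m]$ in a common independent set of $A,B$. Conversely, such a set extends to a common base by its copy and suitable unit vectors. The size and rank grow by constant factors, and we keep calling them $m$ and $n$.

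Let $H(I)$ be the bipartite multigraph whose nodes are the parts of $\cP_1$ and of $\cP_2$, in which each $e\in E$ is an edge joining the two parts that contain it. Call $z\in\{0,\pm1\}^E$ {\em balanced} if $z(P)=0$ for every part $P$ of either partition. A cycle of $H(I)$ with alternating signs is balanced. Define
\[
\Delta(I):=\max\{|c^\top z| : z\text{ is balanced}\}.
\]
This quantity does not increase when parts are refined or elements are removed.

For a spanning forest $F$ of $H(I)$, we compute in $O(m)$ time vectors $\pi_a$, constant on each part of $\cP_a$, such that $r^F:=c-\pi_1-\pi_2$ vanishes on $F$. We have $c^\top z=(r^F)^\top z$ for balanced $z$. In particular, for $e\notin F$, the number $r^F(e)$ is the alternating sum of $c$ on the fundamental cycle of $e$. Hence
\begin{equation}\label{eq:Delta}
\|r^F\|_\infty\le\Delta(I)\le m\|r^F\|_\infty .
\end{equation}
All bases of $M_a$ have the same $\pi_a$-weight. So if $r^F=0$, any common base together with $(\pi_1,\pi_2)$ is a solution. Otherwise we round as follows.

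\begin{description}
\item[Procedure: Round]
\item[1:] Take any spanning forest $F_0$, and put $\eta:=\|r^{F_0}\|_\infty/(49m^8)$.
\item[2:] For $b=1,2,4,\ldots$, compute the forests of Lemma~\ref{lem:forest}. Stop at the first $b$ for which one of them, $F$, has $|Z|<b$, where $Z:=\{e:|r^F(e)|>\eta\}$.
\item[3:] Let $w(e)$ be $r^F(e)/\eta$ rounded toward zero for $e\in Z$, and let $w(e):=0$ otherwise.
\end{description}

Step 2 stops with $b\le2m$. By (\ref{eq:Delta}), $Z$ is nonempty, so $b\ge2$, and $\|w\|_\infty\le49m^9$. Step 3 can therefore use binary search, and {\bf Round} takes $\tO(bm)$ time. With the vectors $\pi_a$ of $F$, we have
\begin{equation}\label{eq:err}
\|c-\pi_1-\pi_2-\eta w\|_\infty\le\eta .
\end{equation}

Suppose that we have a solution $(X,p_1,p_2)$ for $w$. Sort the values of $p_a$, and cut the list into groups at every gap larger than $3m^2$. Let $g_a(e)$ be the smallest value in the group of $p_a(e)$. By (F1), $X$ is $g_a$-maximum. The {\em refined instance} $I'$ has the matroids $M_a^{g_a}$, the partitions $\cP_a$ refined according to the values of $g_a$, and the common base $X$.

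\begin{Lem}\label{lem:refine}
\begin{itemize}
\item[{\rm(1)}] $\Delta(I')\le7m^4\eta$.
\item[{\rm(2)}] Given a solution of $I'$ and its tableaux, we can compute a solution of $I$ with the same base in $\tO(mn)$ time.
\end{itemize}
\end{Lem}
\begin{proof}
(1). We have $0\le p_a-g_a\le3m^3$. By (\ref{eq:err}), $c$ differs from $\sum_a(\pi_a+\eta g_a)$ by at most $7m^3\eta$ in each coordinate. The latter vector is orthogonal to the balanced vectors of $I'$.

(2). Let $X^*$ be the base of the given solution, and let $G'\subseteq G$ be its residual graphs in $I'$ and $I$. Since $c(X^*)\ge c(X)$, (\ref{eq:err}) gives $\sum_a(p_a(X)-p_a(X^*))\le m$. Both terms are nonnegative, so $p_a(X^*)$ is within $m$ of the maximum in $M_a$. Thus $p_a(x)-p_a(y)\ge-m$ whenever $X^*-x+y$ is a base of $M_a$.

Measure lengths by the splitting $s_2:=\pi_2+\eta p_2$, $s_1:=c-s_2$. The two elements of an exchange in $M_a$ have the same value of $\pi_a$. So the length of its arc is within $2\eta$ of $\eta(p_a(x)-p_a(y))$, and hence is at least $-2m\eta$.

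The given splitting is a shift of $(s_1,s_2)$ and is feasible on $G'$. Therefore $G'$ has no negative cycle, and Dijkstra's algorithm, with this shift as a potential, computes for all $v$ the minimum length $d(v)$ of a path of $G'$ ending at $v$. The empty path is allowed, so $-2m^2\eta\le d\le0$.

Shift $(s_1,s_2)$ by $d$. The arcs of $G'$ become nonnegative. An arc of $G$ outside $G'$ has $g_a(x)>g_a(y)$ by (F1) and (F2), and hence $p_a(x)-p_a(y)>3m^2$. Its new length is at least $(3m^2-2-2m^2)\eta\ge0$.
\end{proof}

\subsection{Augmentation within a band}\label{sec:band}
This subsection concerns the residual graph of two matroids $N_1,N_2$ without weights. We will apply it to tight graphs.

A {\em labeling of height} $h\ge1$ is a map $\ell:E\to\{0,\ldots,h\}$ that is $0$ on the sources, is $h$ on the sinks, and gives every arc $u\to v$ a nonnegative {\em slack} $\ell(u)+1-\ell(v)$. Put
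\[
\lambda_1:=\ell+\one_{X_1},\qquad\lambda_2:=-\ell+\one_{X_2}.
\]
The arc of an entry $(x,y)$ of the $a$-th tableau has slack $\lambda_a(x)-\lambda_a(y)$. So the slacks are nonnegative exactly when each $X_a$ is $\lambda_a$-maximum. The {\em $\delta$-band} of the tableau consists of the entries with $\lambda_a(x)-\lambda_a(y)\le\delta$. A band can be recomputed from a wider, older band.

\begin{Lem}\label{lem:refresh}
Let $X$ be a $\lambda$-maximum and $X'$ a $\lambda'$-maximum base of a linear matroid, where $\|\lambda-\lambda'\|_\infty\le\delta$. Suppose that every interval of length $\delta$ contains the $\lambda$-values of at most $\rho$ elements of $X'\setminus X$. Then the $3\delta$-band for $(X',\lambda')$ can be computed from the $6\delta$-band for $(X,\lambda)$ in $O(\mu(\rho))$ time.
\end{Lem}
\begin{proof}
For each multiple $\theta$ of $\delta$, let
\[
W':=\{\theta\le\lambda'<\theta+4\delta\}\ \subseteq\ W:=\{\theta-\delta\le\lambda<\theta+5\delta\}.
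\]
By (F1), it suffices to find the entries $C'_{xy}$ of the new tableau with $x,y\in W'$, for every $\theta$.

Let $S$ be the span of $\{\lambda\ge\theta+5\delta\}$, and work modulo $S$. By (F1), $X\cap W$ is a base of $W$ modulo $S$, and its tableau is part of the given band. Put $K:=\{x\in X'\cap W:\lambda'(x)\ge\theta\}$. The expansion of $y\in W'\setminus X'$ in $X'$ uses only elements with $\lambda'\ge\theta$, and these lie in $K$ or in $S$. So $y$ is a combination of $K$ modulo $S$. Moreover, $S$ lies in the span of $\{x\in X':\lambda'(x)\ge\theta+4\delta\}$. Hence in every such combination, the coefficient of each $x\in X'\cap W'$ equals $C'_{xy}$.

Now extend $K\cap X$ to a maximal subset of $K$ that is independent modulo $S$, complete it to a base of $W$ by elements of $X\cap W$, and pivot to this base. This yields the required combinations. The base is found from a maximal nonsingular submatrix in the rows $(X\cap W)\setminus K$ and the columns $K\setminus X$. There are at most $\min\{6\rho,n\}$ such columns. Each element lies in at most six sets $W$, so Lemma~\ref{lem:pivot} applies.
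\end{proof}

Below, $\dist(v)$ is the least number of arcs on a path from a source to $v$, or $\infty$ if there is none.

\begin{description}
\item[Procedure: Advance$(\delta)$,] where $\delta$ is a power of two.
\item[Input:] Two bases, a labeling $\ell$ of height $h$, and the $6\delta$-bands.
\item[Output:] Two bases obtained by augmentations, and a labeling of height $h+\delta$ that lies between $\ell$ and $\ell+\delta$.
\item[1:] Compute $\ell':=\min\{\dist,\ell+\delta\}$. If $\ell'=h+\delta$ on all sinks, return with the labeling $\ell'$.
\item[2:] If $\delta=1$, augment along a source--sink path of slack zero, and go to step 1.
\item[3:] Call {\bf Advance}$(\delta/2)$. Compute the new $3\delta$-bands from the input bands by Lemma~\ref{lem:refresh}. Call {\bf Advance}$(\delta/2)$ again, and return.
\end{description}

\begin{Lem}\label{lem:advance}
The procedure is correct. If {\bf Advance}$(h)$ is called at height $h\le m$ and makes $k$ augmentations, it takes $\tO\bigl(\Lambda mn(1+k+\sqrt{kh/T})\bigr)$ time.
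\end{Lem}
\begin{proof}
The number $\dist(v)-\ell(v)$ is the least total slack of a path from a source to $v$. So $\ell\le\ell'\le\ell+\delta$, and $\ell'$ is found in $O(mn)$ time from the arcs of slack less than $\delta$. Both $\dist$ and $\ell+\delta$ increase by at most one along an arc, and hence so does $\ell'$.

Consider a call with $\delta=1$. If the test in step 1 fails, a path of slack zero exists. Its labels are $0,1,\ldots,h$, so it is augmenting. Let $\lambda_a$ be the vector at the start of the call, and $\lambda_a'$ the current one. We claim that $X_a$ stays $\lambda_a$-maximum. As long as it is, every nonzero entry $(x,y)$ of its tableau satisfies
\[
\lambda_a'(x)\ge\lambda_a(x)\ge\lambda_a(y)\ge\lambda_a'(y).
\]
Thus $\ell$ is still a labeling, and arcs of slack zero satisfy these inequalities with equality. The next augmentation therefore preserves $\lambda_a(X_a)$, which proves the claim. It also follows that we need only maintain the tableau of $N_a^{\lambda_a}$. This tableau is block diagonal, and a path makes at most one exchange in each block. So an augmentation costs $O(mn)$.

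In step 3, suppose that the first call makes $k'$ augmentations. It changes $\lambda_a$ by at most $\delta/2+1\le\delta$. Each path has distinct labels when it is used, and these are within $\delta/2$ of the input labels. Hence Lemma~\ref{lem:refresh} applies with $\rho=O(k'\delta)$.

A call that fails its first test must make an augmentation, since at its end all sinks are at distance at least $h+\delta$. So at most $k$ calls with a given $\delta$ reach step 3, and there are $O(1+k\log m)$ calls in all. Within the top call {\bf Advance}$(h)$, at most $h/\delta$ calls have parameter $\delta$, and their numbers $k'$ sum to at most $k$. By the Cauchy--Schwarz inequality, their uses of Lemma~\ref{lem:refresh} cost
\[
O\Bigl(\Lambda mn\bigl(k+\textstyle\sum\sqrt{k'\delta/T}\bigr)\Bigr)=O\Bigl(\Lambda mn\bigl(k+\sqrt{kh/T}\bigr)\Bigr).
\]
Summing over the $O(\log m)$ values of $\delta$ gives the bound.
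\end{proof}

\subsection{Scaling and separators}\label{sec:scale}
Let $w,Z,b$ be the output of {\bf Round}. Let $w_j$ be $w/2^j$ rounded toward zero, and take $J=O(\log m)$ with $w_J=0$. Each $w_j-2w_{j+1}$ is a $\{0,\pm1\}$-vector supported on $Z$. For a labeling $\ell$, write $V_i$, $V_{<i}$ and $V_{>i}$ for the sets where $\ell=i$, $\ell<i$ and $\ell>i$.

\begin{description}
\item[Procedure: Scale]
\item[0:] Let $X_1=X_2$ be the given common base, $p_1=p_2:=0$, and $j:=J$.
\item[1:] If $j=0$, return $(X_1,p_1,p_2)$. Otherwise decrease $j$ by one and double $p_1,p_2$. Add $w_j-2w_{j+1}$ to $p_1$ one element at a time, updating $X_1$ by (F3).
\item[2:] Put $h:=1$, and let $\ell$ be $0$ on the sources and $1$ elsewhere. While a sink is reachable from a source in the tight graph, do the following.
\begin{description}
\item[2-1:] If there are $0<i<h$ and $U\in\{V_{<i},V_{>i}\}$ with
\begin{equation}\label{eq:sep}
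bT\le|U|\le|E|/2,\qquad|V_i|\le|U|/T,
\end{equation}
then stop. We say that the procedure is {\em interrupted}.
\item[2-2:] Call {\bf Advance}$(h)$ for $N_a=M_a^{p_a}$. Pivot the tableaux of $M_1,M_2$ to the new bases, and double $h$.
\end{description}
\item[3:] If $X_1=X_2$, go to step 1. Otherwise let $R$ be the set reachable from the sources in the tight graph, shift by $\one_{E\setminus R}$, and go to step 2.
\end{description}

\begin{Lem}\label{lem:scale}
In $\tO(\Lambda bmn)$ time, {\bf Scale} returns a solution for $w$ or is interrupted. The deficiency never exceeds $b$.
\end{Lem}
\begin{proof}
After step 1, $(p_1,p_2)$ is a feasible integral splitting of $w_j$, and the deficiency is at most $b$. Step 2 preserves this. So does step 3, because the arcs leaving $R$ have length at least one.

Fix $j$. Step 1 costs $O(bmn)$. Call an execution of step 2 a {\em phase}, and call it {\em active} if its loop is entered. Let $X$ be the common base before step 1, and put $\Gamma:=p_1(X_1)+p_2(X_2)$. Feasibility gives $\Gamma\ge w_j(X)$. Just after step 1 we have $\Gamma\le w_j(X)+b$, since $X$ was maximum for both doubled vectors. Phases do not change $\Gamma$, and each shift decreases it by the current deficiency. So there are at most $b+1$ phases. Since the deficiency does not increase, it is at most $\sqrt b$ after $\lceil\sqrt b\rceil$ phases. An active phase decreases the deficiency unless it is interrupted. Hence $O(\sqrt b)$ phases are active. The others, and the shifts, cost $O(mn)$ each.

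While a sink is reachable we have $h\le m$, so a phase executes step 2-2 only $O(\log m)$ times. We claim that the number $k$ of augmentations in one execution satisfies
\begin{equation}\label{eq:kh}
kh=O(bT\log m).
\end{equation}
This follows from $k\le b$ if $h<4T\log m$. Suppose that $h\ge4T\log m$. One of $V_{<h/2}$ and $V_{>h/2}$ has at most $|E|/2$ elements; by symmetry, assume the first. Some $i$ with $h/4<i\le h/2$ has $|V_i|\le|V_{<i}|/T$, since otherwise $|E|>(1+1/T)^{h/4}\ge m$. Step 2-1 did not stop, so $|V_{<i}|<bT$. Hence one of the layers $V_1,\ldots,V_{h/4}$ has fewer than $4bT/h$ elements. Lemma~\ref{lem:cut}, applied to $N_1,N_2$ and this layer, gives $k\le12bT/h$. This proves (\ref{eq:kh}).

The $k$ paths bring at most $2kh$ new elements into each base. By Lemmas~\ref{lem:pivot} and \ref{lem:advance} and (\ref{eq:kh}), step 2-2 costs $\tO(\Lambda mn(k+\sqrt b))$. For fixed $j$ it is executed $\tO(\sqrt b)$ times, and the numbers $k$ sum to at most $b$. There are $O(\log m)$ values of $j$.
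\end{proof}

Suppose now that {\bf Scale} is interrupted. Put
\[
Y:=V_i\cup Z\cup(X_1\triangle X_2).
\]
By (\ref{eq:sep}) and Lemma~\ref{lem:scale},
\begin{equation}\label{eq:Y}
1\le|Y|\le|V_i|+3b\le4|U|/T.
\end{equation}
Let $\bar M_a$ be obtained from $M_a$ by contracting $Y\cap X_a$ and deleting $Y\setminus X_a$. Then $X_1\setminus Y=X_2\setminus Y$ is a common base of $\bar M_1,\bar M_2$. Its tableaux are obtained by deleting the rows and columns in $Y$.

Number the strongly connected components of its residual graph so that the resulting map $\sigma:E\setminus Y\to\mathbb Z$ does not increase along arcs. By (F1) and (F2), the common base is a base of $\bar M_1^{\sigma}$ and of $\bar M_2^{-\sigma}$, and both matroids are direct sums over the components. Restricting them and the partitions $\cP_a$ to a component gives an instance, which we call a {\em piece}. The pieces are found in $O(mn)$ time.

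\begin{Lem}\label{lem:split}
\begin{itemize}
\item[{\rm(1)}] Every piece is contained in $U$ or disjoint from $U$.
\item[{\rm(2)}] Given solutions of all pieces, we can compute a solution of $I$ in $\tO(\Lambda|U|mn)$ time.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Outside $Z$ we have $p_2=-p_1$. So every arc $u\to v$ within $E\setminus Y$ has length $p_1(u)-p_1(v)\ge0$, and every closed walk in $E\setminus Y$ is tight. A tight arc increases $\ell$ by at most one, and $V_i\subseteq Y$. Hence no such walk meets both $V_{<i}$ and $V_{>i}$.

(2). Together, the given solutions form a solution $(X^*,q_1,q_2)$ for $\bar M_1^\sigma,\bar M_2^{-\sigma}$. Shift it by $2\max_a\|q_a\|_\infty\,\sigma$. Along every arc of the residual graph of $X^*$ for $\bar M_1,\bar M_2$ that is absent for $\bar M_1^\sigma,\bar M_2^{-\sigma}$, the value of $\sigma$ strictly decreases. So we obtain a solution for $\bar M_1,\bar M_2$.

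Extend $q_a$ to $Y$ by a value above all its present values on $Y\cap X_a$, and by a value below all of them on $Y\setminus X_a$. By (F1), $X^*\cup(Y\cap X_a)$ is a $q_a$-maximum base of $M_a$. Compute its tableau. Then change $q_1$ to $c$ and $q_2$ to $0$ on $Y$, one value at a time, using (F3). We now have a feasible splitting of $c$ and deficiency at most $3|Y|$. Lemma~\ref{lem:frank} gives a solution. The total time is $\tO(|Y|\mu(n))$, which is $\tO(\Lambda|U|mn)$ by (\ref{eq:Y}).
\end{proof}

\subsection{Algorithm description}\label{sec:desc}

\begin{description}
\item[Algorithm: Solve]
\item[Input:] An instance $I_0$.
\item[Output:] A solution of $I_0$.
\item[0:] Put $t:=0$.
\item[1:] Test by (\ref{eq:Delta}) whether $\Delta(I_t)=0$. If so, take the given common base and $(\pi_1,\pi_2)$ as a solution of $I_t$, and go to step 4.
\item[2:] Apply {\bf Round} and {\bf Scale} to $I_t$. If {\bf Scale} returns a solution for $w$, let $I_{t+1}$ be the refined instance, increase $t$ by one, and go to step 1.
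\item[3:] Otherwise apply {\bf Solve} to every piece, and obtain a solution of $I_t$ by Lemma~\ref{lem:split}(2).
\item[4:] Let $X^*$ be the base of this solution. Compute its tableaux in $I_0$ by pivoting, and from them its tableaux in $I_1,\ldots,I_t$ by (F2). Use Lemma~\ref{lem:refine}(2) to obtain solutions of $I_{t-1},\ldots,I_0$ in turn, and output the last.
\end{description}

By Lemmas~\ref{lem:refine} and \ref{lem:split}, the output is correct provided that the algorithm terminates.

\subsection{Analysis}\label{sec:ana}
An {\em epoch} is an execution of step 2, anywhere in the recursion. It is {\em complete} or {\em interrupted} according to the outcome of {\bf Scale}. We bound the sums of the parameters $|U|$ and $b$ over the epochs.

\begin{Lem}\label{lem:U}
The sum of $|U|$ over the interrupted epochs is $O(m\log m)$.
\end{Lem}
\begin{proof}
By Lemma~\ref{lem:split}(1) and (\ref{eq:sep}), an element of $U$ either belongs to $Y$ and takes part in no later epoch, or passes to a piece of size at most $|E|/2$. So each element lies in $U$ at most $1+\log m$ times.
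\end{proof}

\begin{Lem}\label{lem:b}
The sum of $b$ over all epochs is $\tO(m)$. In particular, the algorithm terminates.
\end{Lem}
\begin{proof}
An interrupted epoch has $b\le|U|$, so it suffices to treat the complete ones.

A complete epoch divides each part of $\cP_1$ and $\cP_2$ into subparts. Choose a largest subpart of each part, and say that the epoch {\em touches} the elements of the other subparts. In an interrupted epoch, choose a largest piece, if there is any piece, and say that all elements outside it are touched. A touched element is removed, or else one of its two parts or its ground set shrinks by at least half. Hence there are $O(m\log m)$ touches in total.

Consider a complete epoch on an instance $I$, with parameters $\eta$ and $b$. Follow the algorithm from this epoch on, passing to the chosen piece after each interruption. Stop when one more complete epoch has ended, or $\Delta=0$, or no piece is left. Call these epochs, including the first, the {\em window} of the epoch. It is finite, because each interruption removes an element. Every epoch lies in at most two windows.

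Let $I''$ be the possibly empty instance at the end of the window. We claim that
\begin{equation}\label{eq:drop}
\Delta(I'')\le\eta .
\end{equation}
This is clear unless the window ends with a second complete epoch. By Lemma~\ref{lem:refine}(1) and the monotonicity of $\Delta$, that epoch starts with $\Delta\le7m^4\eta$. By (\ref{eq:Delta}), its parameter satisfies $\eta'\le7m^4\eta/(49m^8)$. A second use of Lemma~\ref{lem:refine}(1) gives $\Delta(I'')\le7m^4\eta'\le\eta$.

Let $K$ be the set of elements touched in the window. Elements outside $K$ survive in $I''$, and two of them that share a part in $I$ still do so in $I''$. So a cycle of $H(I)$ that avoids $K$ is a cycle of $H(I'')$. By (\ref{eq:drop}), the alternating sum of $c$ on it is at most $\eta$ in absolute value. Consequently, for every spanning forest $F$ of $H(I)$, each element $e$ with $|r^F(e)|>\eta$ has a fundamental cycle that meets $K$.

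Step 2 of {\bf Round} did not stop at $b/2$. By Lemma~\ref{lem:forest}, this forces $\alpha|K|\ge b/2$. Summing over the complete epochs gives $\sum b=O(\alpha m\log m)$.
\end{proof}

\begin{Thm}\label{thm:main}
For every fixed $\varepsilon>0$, a maximum weight common independent set of two $n\times m$ matrices, with arbitrary real weights, can be found deterministically in $O(m^2n^{1+\gamma+\varepsilon})$ time. With (\ref{eq:mm}), the time is $O(m^2n^{1+\varepsilon})$. For rational input the algorithm is strongly polynomial.
\end{Thm}
\begin{proof}
An epoch costs $\tO(\Lambda bmn)$ by Lemma~\ref{lem:scale}. This also covers the $\tO(mn)$ time spent on it in step 4. Step 3 costs $\tO(\Lambda|U|mn)$ apart from the recursive calls.

The pivot in step 4, and the first test in step 1, cost $O(\Lambda nT)$ per element of $I_0$. This amounts to $O(\Lambda mnT)$ for the initial call. It is also $O(\Lambda mnT)$ for all pieces of one interruption together, and there $T\le|U|$.

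By Lemmas~\ref{lem:U} and \ref{lem:b}, the total is $\tO(\Lambda m^2n)$. If $m\le n^2$, the logarithms are absorbed by starting with a smaller $\varepsilon$. If $m>n^2$, the $O(mn^3)$ implementation of Frank's algorithm already meets the bound.

Finally, every matroid that occurs is a direct sum of minors of one of the two initial matroids. Each nonzero tableau entry is an entry of a tableau of that matroid, and hence a ratio of subdeterminants of the input. Weights are only added, subtracted, compared, multiplied by polynomially bounded integers, and divided by $49m^8$. Thus, for rational input, all numbers have polynomial size.
\end{proof}

With schoolbook multiplication, Lemma~\ref{lem:pivot} holds with $\Lambda=n^{2/3}$, and the time is $\tO(m^2n^{5/3})$.

Adding $1+\sum_i|c_i|$ to every weight yields a heaviest common independent set among those of maximum cardinality. So, for integer weights, the same time suffices to compute $\deg_t\det\sum_ia_ib_i^\top x_it^{c_i}$, where $a_i,b_i$ are the columns of $A,B$. This is the quantity computed in \cite{FH}.

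\subsection{Combination with Frank's algorithm}
The eliminations in Frank's algorithm are most expensive per column when the matrices are nearly square. This is the case that Theorem~\ref{thm:main} improves. The two algorithms together therefore lower the exponent $9/4$ in a bound that is linear in $m$.

\begin{Cor}\label{cor:all}
With (\ref{eq:mm}), weighted linear matroid intersection has a deterministic strongly polynomial algorithm with running time $O(mn^{(3+\sqrt2)/2+\varepsilon})$, and hence $O(mn^{2.208})$, for all $m\ge n$.
\end{Cor}
\begin{proof}
Let $x:=(1+\sqrt2)/2$, so that $1+1/(4x)=x$. If $m\le n^x$, Theorem~\ref{thm:main} gives $O(mn^{1+x+\varepsilon})$.

Otherwise, take the instance of Section~\ref{sec:round} with the splitting $(c,0)$. Find maximum bases greedily in $O(mn^2)$ time, and apply Lemma~\ref{lem:frank}. Its searches take $O(mn)$ time each, since every arc meets the $O(n)$ elements of $X_1\cup X_2$. For each of the $O(n)$ pivots, divide the columns into blocks of about $n^x$. The exponent of a matrix product is symmetric in its three dimensions, so by (\ref{eq:mm}) a pivot costs
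\[
O\bigl((m/n^x)\,n^{\omega(x)+\varepsilon}\bigr)=O\bigl(mn^{1+1/(4x)+\varepsilon}\bigr)=O(mn^{x+\varepsilon}).
\]
The total is again $O(mn^{1+x+\varepsilon})$.
\end{proof}

\end{document}
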